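# Beyond Random Dictatorship in Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification with shared inputs, $n$ agents label the same points, and a mechanism without payments picks one classifier from a given class. For the case where each agent's labels are realizable, Meir, Procaccia and Rosenschein obtained an approximation ratio of $2-\frac2n$ by drawing a dictator at random, and conjectured that this is optimal.

We give a mechanism for realizable agents that is strategyproof in expectation and has ratio $1.788$, for *every* concept class, any number of agents and any weights. With equal weights the ratio is $1+0.788\,(1-\frac2n)$, an improvement for every $n\ge3$. For three equally weighted agents we reduce the ratio from $4/3$ to $8/7$, and this bound holds in every compact metric space. The three-agent mechanism minimizes a randomly weighted risk, with weights drawn so that the expected VCG payment of an agent is independent of its report and can be dropped. We also show that these improvements are impossible if truthfulness must extend to non-realizable agents, and we derive a generalization bound.

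**Keywords:** Strategyproofness, Classification, Facility location, Randomized mechanisms.

## 1 Introduction

Suppose that several experts label a common set of examples, and that a single classifier will be learned from their answers. Each expert wants this classifier to agree with her own labels. If the learner minimizes the total number of disagreements, an expert can sometimes profit by misreporting. A mechanism under which this never happens is *strategyproof* (SP), and the question is how close to optimal such a mechanism can be.

Meir, Procaccia and Rosenschein [11] showed that a suitably drawn dictator gives a $(3-\frac2n)$-approximation for every concept class, and a $(2-\frac2n)$-approximation on individually realizable datasets. The first bound is tight [10]. They left the second open, with the conjecture that no mechanism does better. This paper improves the second bound.

### 1.1 Restrictions on the domain

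We use two restrictions from [11]. Inputs are *shared*, so the agents differ only in their labels. Datasets are *individually realizable*, so each agent's true labels agree with some classifier in the class. In judgment aggregation this says that every judge is logically consistent, and in rank aggregation it says that every voter holds a ranking.

We treat realizability as a promise about the agents. An agent may report anything, but truthfulness is required only when its true labels are realizable. This is the usual convention in facility location, where agents and facility live in the same space. Section 4.3 shows that the convention is essential.

### 1.2 Overview of our results

Section 3 treats three agents. Minimizing a weighted sum of risks is truthful when accompanied by weighted VCG payments. We find a distribution over the weights under which an agent cannot affect its expected payment. The resulting mechanism needs no money, and its ratio is at most $8/7$ (Theorem 3.1).

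Section 4 contains the main result (Theorem 4.1): an SP mechanism with ratio $1.788$ in general, and $1+0.788\,(1-\frac2n)$ for equal weights. It consults only three sampled agents. A classifier that suits these three may overfit them, so we mix the mechanism of Section 3 with a regularized least-squares rule. That rule is manipulable, but the gain from a lie is at most the size of the lie, and a random dictator cancels it.

Our mechanisms are SP in expectation, as in Definition 2.2 of [11]. Unlike random dictatorships, they are not universally SP. We do not claim that either constant is optimal.

### 1.3 Related work

#### 1.3.1 Facility location

Realizable classification is facility location on an arbitrary subset of the binary cube. A random dictator has ratio $2-\frac2n$ in every metric space [1, 11]. For three agents, Meir [9] gave a computer-aided lower bound of $13/12$ on a finite graph and asked whether $4/3$ is tight in general. Theorem 3.1 shows that it is not.

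Better bounds are known for particular spaces. On the cycle, Rogowski and Dziubiński [14] obtained $7/4$ for odd $n$, and Chan, Lin and Wang obtained $3/2$ (see [15]). For three agents, a computer search [15] certified $1.10747$ on the cycle and $1.2028$ on the equal-path theta graph. Theorem 3.1 improves the latter. None of these results covers arbitrary concept classes.

#### 1.3.2 Aggregating small samples

Goel and Lee [7] and Fain et al. [6] studied decisions made by random triples in median spaces, where the pointwise majority of three outcomes is always available. Our point-by-point analysis follows the approach of [6], although the majority need not belong to our class. Constant-size samples have also been used to beat the factor 2 in rank aggregation without incentives [3, 4].

#### 1.3.3 Other related work

Weighted VCG mechanisms are classical (see [12]). Babaioff, Kleinberg and Slivkins [2] rescale bids at random in order to compute payments, whereas we do so in order to eliminate them. Our weight distribution is the area measure on the amoeba of a line, which Passare [13] used to evaluate $\sum 1/n^2$. The idea of mixing an almost truthful rule with a strictly truthful one appears in Nissim, Smorodinsky and Tennenholtz [16].

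## 2 Model and Notations

### 2.1 Classification with Realizable Agents

Let $X$ be the $k$ shared points. We identify a classifier with its labels on $X$, so that $\mathcal C\subseteq\{0,1\}^X$. For $u,v\in\mathbb R^X$ let
$$\langle u,v\rangle=\frac1k\sum_{j\in X}u(j)v(j),\qquad \|u\|^2=\langle u,u\rangle .$$
Let $d(x,y)$ be the fraction of points on which the labelings $x,y$ differ.

Agent $i$ has a private type $x_i\in\mathcal C$ and a public weight $w_i>0$, with $\sum_iw_i=1$. Its *risk* under $c$ is $d(x_i,c)$. Under a lottery with mean vector $f$, the expected risk of type $x$ is
$$R(x,f)=\langle \mathbf 1,x\rangle+\langle \mathbf 1-2x,f\rangle .$$
We use this affine formula for all $f\in\mathbb R^X$. The *global risk* is $R_I(f)=\sum_iw_iR(x_i,f)$, and $c^*\in\mathcal C$ attains its minimum $r^*$ over $\mathcal C$.

Exchanging the two labels at a point changes no risk. In a proof we may therefore assume that any one chosen labeling is $\mathbf 0$.

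For three points $x_1,x_2,x_3$ of a metric space and $\{i,j,l\}=\{1,2,3\}$, write
$$d_{ij}=d(x_i,x_j),\qquad a_i=\tfrac12(d_{ij}+d_{il}-d_{jl})\ge0,\qquad L=a_1+a_2+a_3 .$$
Then $d_{ij}=a_i+a_j$. For labelings, $a_i$ is the fraction of points where $x_i$ opposes both others, and $L$ is the fraction where the three are not unanimous.

### 2.2 Mechanism Properties

A mechanism maps reports to a lottery over $\mathcal C$. It is SP if no agent of a type in $\mathcal C$ can lower its expected risk by lying, whatever the others report. It is an *$\alpha$-approximation* if its expected global risk under truthful reports is always at most $\alpha r^*$.

Our mechanisms first replace any report outside $\mathcal C$ by a nearest member of $\mathcal C$. It therefore suffices to consider lies in $\mathcal C$.

## 3 Choosing for Three Agents

In this section $(\mathcal C,d)$ may be any compact metric space, and there are three agents of equal weight. Let
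$$\mathcal T=\{\xi\in(0,\tfrac12)^3:\ \xi_1+\xi_2+\xi_3=1\}$$
be the set of side lengths of triangles of unit perimeter.

> **Mechanism 1: The Random Triangle Mechanism (RT)**
>
> 1. Draw $\xi\in\mathcal T$ from the distribution $\dfrac{2}{\pi^2}\,\dfrac{d\xi_1\,d\xi_2}{\xi_1\xi_2\xi_3}$.
> 2. Return a point $c\in\mathcal C$ minimizing $\sum_i\xi_i\,d(x_i,c)$, with any measurable tie-breaking.

**Theorem 3.1.** *In every compact metric space, and in particular for every concept class, RT is an SP $\frac87$-approximation mechanism for three agents of equal weight.*

The distribution is symmetric, so we study agent 1. Put
$$\tau=\frac{\xi_1}{\xi_2+\xi_3},\qquad b=\frac{\xi_2}{\xi_2+\xi_3},\qquad \sigma=|2b-1| .$$
Then $\xi=(\tau,b,1-b)/(1+\tau)$, the region $\mathcal T$ becomes $\sigma<\tau<1$, and
$$\frac{d\xi_1\,d\xi_2}{\xi_1\xi_2\xi_3}=\frac{d\tau}{\tau}\cdot\frac{db}{b(1-b)} .$$
The total mass is $4\int_0^1\frac{-\ln\sigma}{1-\sigma^2}\,d\sigma=\frac{\pi^2}2$, so step 1 specifies a probability distribution. Conditioned on $\sigma$, the value $b$ is uniform on the two numbers $b_\pm=(1\pm\sigma)/2$. Independently, $\tau$ has density proportional to $1/\tau$ on $(\sigma,1)$.

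Let $G_b(c)=b\,d(x_2,c)+(1-b)\,d(x_3,c)$. The outcome $c=c_b(\tau)$ minimizes
$$d(x_1,c)+G_b(c)/\tau. \tag{1}$$
The second term is what a weighted VCG mechanism would charge agent 1. The key fact is that its conditional mean does not depend on $x_1$.

**Lemma 3.2.** *For every $\sigma\in(0,1)$,*
$$\sum_{b\in\{b_+,b_-\}}\int_\sigma^1 G_b(c_b(\tau))\,\frac{d\tau}{\tau^2}=d_{23}\left(\frac1\sigma-1\right).$$

*Proof.* The function $V_b(\tau)=\min_c\,[\tau d(x_1,c)+G_b(c)]$ is concave and Lipschitz. Wherever it is differentiable, $V_b'(\tau)=d(x_1,c_b(\tau))$, and so $G_b(c_b(\tau))=V_b-\tau V_b'$. The integral for $b$ therefore equals $V_b(\sigma)/\sigma-V_b(1)$.

By the triangle inequality, the point of an agent who holds half of the total weight is a minimizer. At $\tau=1$ agent 1 holds half, so
$$V_{b_+}(1)+V_{b_-}(1)=d_{12}+d_{13}.$$
At $\tau=\sigma$, agent 2 holds half if $b=b_+$, and agent 3 holds half if $b=b_-$. Hence
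$$V_{b_+}(\sigma)+V_{b_-}(\sigma)=\sigma(d_{12}+d_{13})+(1-\sigma)d_{23}.$$
Divide the second equation by $\sigma$ and subtract the first. □

*Proof that RT is SP.* For every $\xi$, the truthful report minimizes (1), evaluated at the true type of agent 1. Take expectations conditioned on $\sigma$. By Lemma 3.2, the second term contributes the same finite amount for every report. So the truthful report minimizes the conditional expected risk, for every $\sigma$. ■

The same lemma yields an exact formula for each agent's risk. Appendix A derives the ratio $8/7$ from it.

## 4 Classification with Many Agents

We return to $\mathcal C\subseteq\{0,1\}^X$, with any number of agents.

**Theorem 4.1.** *For every concept class and all weights, there is an SP $1.788$-approximation mechanism for realizable agents. For $n\ge3$ agents of equal weight, there is an SP mechanism with ratio at most*
$$1+0.788\left(1-\frac2n\right).$$

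For comparison, the bound of [11] is $1+(1-\frac2n)$.

### 4.1 A Projection Rule

Given three reports, let $z=x_1+x_2+x_3-\mathbf 1$. For $p\in\mathbb R_{\ge0}^{\mathcal C}$ and $\delta\in\mathbb R^3$, put
$$\mu=\sum_cp_c,\qquad g=\sum_cp_c\,c,\qquad f=g+\sum_{i=1}^3\delta_ix_i .$$
The *projection rule* chooses $(p,\delta)$ to minimize
$$J=\|z-f\|^2+\frac{L}{16}\,\mu^2\qquad\text{subject to}\quad\mu+\delta_1+\delta_2+\delta_3=1. \tag{2}$$
A convex quadratic that is bounded below on a nonempty polyhedron attains its minimum, so a solution exists. If some $a_i=0$, we take the first such $i$, set $\delta_i=1$, and set all other variables to zero. Appendix B.1 checks that this is optimal. Other ties are broken by a fixed rule.

The coefficients $\delta_i$ may be negative, so the rule by itself is not a lottery. Leaving them free makes each agent's risk equal to $J$ plus an explicit term, which is what allows us to control manipulations.

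**Lemma 4.2.** *The chosen solution satisfies $\mu\le\frac23$ and $-\frac13\le\delta_i\le1$. If $\delta_i\ge0$, then also $\mu\le2(1-\sqrt{\delta_i})$.*

**Lemma 4.3.** *Fix two reports. Let $f$ and $f'$ be the outputs of the rule when the remaining report is $x$ and $y$, respectively. Then $R(y,f')\le R(y,f)+d(x,y)$.*

### 4.2 Improving the Upper Bound

> **Mechanism 2: The Three-Sample Mechanism (TS)**
>
> 1. If $n\ge3$ and the weights are equal, draw three distinct agents uniformly. Otherwise draw three agents independently according to the weights. Call their reports $x_1,x_2,x_3$.
> 2. Compute $(p,\delta)$ by the projection rule.
> 3. Assign probability $\frac15$ to running RT on $x_1,x_2,x_3$, probability $\frac{1+\delta_i}5$ to each $x_i$, and a further $\frac{p_c}5$ to each $c\in\mathcal C$.

By Lemma 4.2 and the constraint in (2), step 3 is a lottery. If $f_{\rm RT}$ is the mean output of RT, the mean of this lottery is
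$$F=\tfrac15\,(f_{\rm RT}+f+x_1+x_2+x_3). \tag{3}$$

*Proof that TS is SP.* Fix the sample. Suppose that an agent of type $y$ reports $x$ in one of the three positions, and consider the terms of (3). The agent gains nothing from $f_{\rm RT}$, by Theorem 3.1. It gains at most $d(x,y)/5$ from $f$, by Lemma 4.3. It loses exactly $d(x,y)/5$ from the term that is its own report. If the agent occupies several positions, change them one at a time. ■

For the ratio, we bound the excess risk of $F$ by a sum over data points, each term depending only on how many of the three sampled agents disagree with $c^*$ there. Averaging over the sample leaves a polynomial inequality in one variable. Appendix B.2 carries this out and completes the proof of Theorem 4.1.

### 4.3 Is the Promise of Realizability Needed?

When all $w_i<\frac12$, the RRD mechanism of [11] has ratio $1+\beta_{\mathbf w}$ on individually realizable datasets, where
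$$\beta_{\mathbf w}=\Big(\sum_i\frac{w_i}{1-2w_i}\Big)^{-1}.$$
It is also truthful for agents whose labels are not realizable. A theorem of Hylland [8] implies that this additional property rules out any improvement.

**Proposition 4.4.** *Suppose all $w_i<\frac12$, and let $\alpha<1+\beta_{\mathbf w}$. There is a class of three concepts on a finite set for which no mechanism is both truthful for all labelings and an $\alpha$-approximation on individually realizable datasets.*

The conjecture of [11] thus holds if truthfulness is demanded outside the realizable domain, and fails on the realizable domain itself.

### 4.4 The Learning-Theoretic Setting

Let $\mathcal C$ be a class of finite VC dimension $V$ on an input space with a common distribution. Each agent labels according to some member of $\mathcal C$. Risks are now measured under the distribution, and $r_{\min}$ is the infimum of the global risk. As in [11], an agent is *$\epsilon$-truthful* if it lies only when it can gain at least $\epsilon$.

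**Corollary 4.5.** *Suppose the agents are $\epsilon$-truthful. Running TS on $k$ i.i.d. points, with $k$ polynomial in $V$, $1/\epsilon$ and $\log n$, gives expected global risk at most $1.788\,r_{\min}+\epsilon$.*

*Proof.* We follow the argument of [11, Theorem 4.10]. Let $\eta=\epsilon/4$. By uniform convergence [17] and a union bound, for such $k$ the following event has probability at least $1-\eta$: empirical and true risks differ by at most $\eta$ for all agents and all concepts.

On this event no lie gains more than $2\eta$, because TS is SP for the empirical risks. All agents are then truthful, and the risk is at most $1.788(r_{\min}+\eta)+\eta$. The complementary event adds at most $\eta$. ■

## 5 Discussion

Table 1 compares the guarantees.

| Realizable agents, any concept class | Random dictators [11] | This paper |
|---|---|---|
| three agents, equal weights | $4/3$ | $8/7$ (Th. 3.1) |
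| $n\ge3$ agents, equal weights | $1+(1-\frac2n)$ | $1+0.788(1-\frac2n)$ (Th. 4.1) |
| worst case over all $n$ and weights | $2$ | $1.788$ (Th. 4.1) |

*Table 1: Upper bounds for randomized SP mechanisms.*

### Implications for Facility Location and Aggregation

Together with [9], Theorem 3.1 places the best three-agent ratio over all finite metric spaces in $[13/12,\,8/7]$. Theorem 4.1 applies to judgment aggregation over any agenda, with Hamming costs. Taking one data point for each pair of candidates, it also gives an SP $1.788$-approximation of the Kemeny ranking when a voter's cost is the Kendall tau distance. We make no claim of computational efficiency for exponentially large classes.

### Future Work

The optimal ratio for realizable agents remains unknown. TS spends much of its probability on offsetting manipulations of the projection rule, so a truthful replacement for that rule could lower the ratio. It would also be useful to know whether the cancellation in Lemma 3.2 has an analogue for four or more agents.

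## A Proofs of Section 3

*Proof of the ratio in Theorem 3.1.* Put $t_i=1-2\xi_i$, so that $t$ ranges over the open probability simplex. For $c\in\mathcal C$ let
$$u_i(c)=\tfrac12\big(d(x_j,c)+d(x_l,c)-d_{jl}\big)\ge0 .$$
Using $d_{jl}=a_j+a_l$, we get
$$\sum_id(x_i,c)=L+\sum_iu_i(c),\qquad \sum_i\xi_i\big(d(x_i,c)-a_i\big)=\sum_it_iu_i(c).$$
Let $\varphi(t)=\min_c\sum_it_iu_i(c)\ge0$. Taking $c=x_i$ shows that $\varphi(t)\le t_ia_i$.

**An exact formula.** For the outcome $c$ of RT,
$$\frac{\varphi(t)}{\xi_1}=d(x_1,c)-a_1+\frac{G_b(c)-ba_2-(1-b)a_3}{\tau}.$$
The last term has mean zero conditioned on $\sigma$, by Lemma 3.2 and $a_2+a_3=d_{23}$. Hence $\mathbb E\,d(x_1,c)=a_1+\mathbb E[\varphi(t)/\xi_1]$. Summing over the agents and changing variables to $t$ gives
$$\mathbb E\sum_id(x_i,c)=L+\int\varphi(t)\,\omega(t)\,dt_1dt_2,\qquad \omega=\frac1{2\pi^2}\cdot\frac{\sum_i1/\xi_i}{\xi_1\xi_2\xi_3}. \tag{4}$$

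**Two facts about $\omega$.** The function $\omega$ is symmetric and does not depend on the metric. Since $\sum_i1/\xi_i\ge9$ and $\xi_1\xi_2\xi_3\le\frac1{27}$,
$$\omega\ge\frac{243}{2\pi^2}>\omega_0:=\frac{256}{21}.$$
Next, apply (4) to a space of three points at mutual distance 2, with one agent on each. There $L=3$, $\varphi(t)=\min_it_i$, and every outcome has total distance 4. Therefore
$$\int(\min_it_i)\,\omega=1 .$$

**Splitting the integral.** Let $Q=\{t:\min_it_i\ge\frac1{12}\}$. This is the simplex scaled by $\frac34$, so it has area $\frac9{32}$ and $\int_Q\omega_0=\frac{24}7$. On $Q$, each $t_i$ has average $\frac13$, and $\min_it_i$ has average $\frac1{12}+\frac34\cdot\frac19=\frac16$. Thus $\omega'=\omega-\omega_0\mathbf 1_Q$ is nonnegative and symmetric, and
$$\int(\min_it_i)\,\omega'=1-\frac47=\frac37 .$$

Against $\omega_0\mathbf 1_Q$, use $\varphi(t)\le\sum_it_iu_i(c^*)$. Against $\omega'$, use $\varphi(t)\le t_ia_i$ for the index $i$ that minimizes $t_i$. By symmetry,
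$$\int\varphi\,\omega\le\frac87\sum_iu_i(c^*)+\frac L7 .$$
By (4), the expected total distance is at most $\frac87\big(L+\sum_iu_i(c^*)\big)=\frac87\sum_id(x_i,c^*)$. ■

## B Proofs of Section 4

### B.1 The Projection Rule (Section 4.1)

Exchanging the labels at a point $j$ replaces $z(j)$ by $1-z(j)$ and $f(j)$ by $1-f(j)$. Program (2) is therefore invariant under relabeling. In every labeling, $0\le g(j)\le\mu$.

Let $\nu=z-f$ at a minimizer. Optimality in $\delta$ says that $\langle\nu,x_i\rangle$ has the same value $\theta$ for all three $i$. The variation $p\mapsto(1+\varepsilon)p$, $\delta_1\mapsto\delta_1-\varepsilon\mu$ is feasible for small $\varepsilon$ of either sign. It gives $\langle\nu,g\rangle=\mu\theta+L\mu^2/16$. Hence
$$\langle\nu,x_i\rangle=\theta,\qquad\langle\nu,f\rangle=\theta+\frac{L\mu^2}{16}. \tag{5}$$

*Proof of Lemma 4.2.* Relabel so that the pointwise majority of the three reports is $\mathbf 0$. Then the $x_i$ are indicators of disjoint sets $A_i$ of measure $a_i$. On these sets $z=0$. Elsewhere $z=-1$ and $f=g\ge0$. So every feasible solution has $\langle z,f\rangle\le0$ and $J\ge\|z\|^2$.

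If some $a_i=0$, the prescribed solution has $f=\mathbf 0$ and $\mu=0$. It is thus optimal, and it satisfies the lemma.

Otherwise let $h=(\sum_i1/a_i)^{-1}$ and $\eta_i=h/a_i$, so that $\sum_i\eta_i=1$. Let $\gamma_i\ge0$ be the average of $g$ on $A_i$. By (5), $a_i(\gamma_i+\delta_i)=-\theta$ for each $i$. With $T=1-\mu+\sum_i\gamma_i$, this gives
$$\gamma_i+\delta_i=\eta_iT,\qquad\theta=-hT .$$
By Cauchy–Schwarz on each $A_i$,
$$\langle\nu,f\rangle\le-\|f\|^2\le-\sum_ia_i(\eta_iT)^2=-hT^2 .$$
Combining this with (5),
$$\mu^2\le\frac{16h}L\,T(1-T). \tag{6}$$
In particular $0\le T\le1$, and $\delta_i\le\eta_iT\le1$.

Since $h/L\le\frac19$, we have $\mu\le\frac43\sqrt{T(1-T)}\le\frac23$. By the AM–GM inequality, also $\mu\le\frac13T+\frac43(1-T)$. Therefore
$$-\delta_i\le\gamma_i\le\gamma_1+\gamma_2+\gamma_3=\mu-(1-T)\le\tfrac13 .$$

Finally, $1-\eta_i=h(1/a_j+1/a_l)\ge4h/L$. So (6) yields
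$$\mu^2\le4(1-\eta_i)(1-T)\le4\big(1-\sqrt{\eta_iT}\big)^2 .$$
The last claim follows from $\delta_i\le\eta_iT$. □

*Proof of Lemma 4.3.* By (5) and the definition of $z$,
$$J=\langle\nu,z\rangle-\langle\nu,f\rangle+\frac{L\mu^2}{16}=2\theta-\langle\mathbf 1,\nu\rangle=-\langle\mathbf 1-2x_1,\nu\rangle .$$
Checking point by point gives $R(x_1,z)=d_{12}+d_{13}-1$. Since $f=z-\nu$, every minimizer satisfies
$$R(x_1,f)=d_{12}+d_{13}-1+J. \tag{7}$$

Assume that the varying report is the first, and relabel so that $x=\mathbf 0$. Let $(p,\delta)$ be the solution chosen for $(x,x_2,x_3)$. It remains feasible for $(y,x_2,x_3)$, and so bounds the new optimum from above.

Consider a point $j$ with $y(j)=1$, and put $K=x_2(j)+x_3(j)$. Before the normalization by $1/k$, replacing $x$ by $y$ has the following effects at $j$:

- $d_{12}+d_{13}$ increases by $2-2K$, and $L$ increases by $1-K$.
- The residual $\nu(j)=K-1-f(j)$ increases by $1-\delta_1$.
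- The risk of the fixed vector $f$ increases by $1-2f(j)$.

Nothing changes at the other points. Applying (7) to both profiles gives
$$R(y,f')-R(y,f)\le\frac1k\sum_{j:\,y(j)=1}\Gamma_j,$$
where
$$\begin{aligned}\Gamma_j&=2-2K+2(1-\delta_1)\nu(j)+(1-\delta_1)^2+\frac{(1-K)\mu^2}{16}-\big(1-2f(j)\big)\\&=\delta_1\big(\delta_1+2f(j)-2K\big)+\frac{(1-K)\mu^2}{16}.\end{aligned}$$
It remains to show that $\Gamma_j\le1$. We use Lemma 4.2 throughout.

*Case $K=0$.* Here $f(j)=g(j)\in[0,\mu]$. If $\delta_1<0$, then $\Gamma_j\le\frac19+\frac1{36}$. If $\delta_1=v^2$ with $v\in[0,1]$, then
$$\Gamma_j\le v^4+4v^2(1-v)+\tfrac14(1-v)^2=1-(1-v)^2\left(\tfrac34+2v-v^2\right)\le1 .$$

*Case $K\ge1$.* Put $g'=\mu-g(j)\in[0,\frac23]$. If $K=1$, let $\delta'=\delta_i$ for the $i\in\{2,3\}$ with $x_i(j)=0$; then $f(j)=1-\delta_1-\delta'-g'$. If $K=2$, let $\delta'=1$; then $f(j)=1-\delta_1-g'$. In both cases $\delta'\in[-\frac13,1]$ and
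$$\Gamma_j\le-\delta_1(\delta_1+2\delta'+2g').$$
For $\delta_1\ge0$ this is at most $\delta_1(\frac23-\delta_1)\le\frac19$. For $-\frac13\le\delta_1<0$ it is at most $|\delta_1|(\frac{10}3-|\delta_1|)\le1$. □

### B.2 The Approximation Ratio (Section 4.2)

Relabel so that $c^*=\mathbf 0$. Let $q(j)$ be the total weight of the agents who label $j$ with 1. Then
$$r^*=\langle\mathbf 1,q\rangle,\qquad R_I(F)-r^*=\langle\mathbf 1-2q,F\rangle. \tag{8}$$
For the sampled reports, put $N=x_1+x_2+x_3$. Writing $[\cdot]$ for an indicator, define $\psi_0=0$ and, for $m=1,2,3$,
$$\psi_m(s)=ms+\frac{(s+2m-2)^2}8+\frac{8m}7+s\,[m\ge2]-\frac{31}{32}\,[m\le2].$$

**Lemma B.1.** *Let $s\in\mathbb R^X$ satisfy $|s(j)|\le1$ where $N(j)\ge1$, and $s(j)\le2$ where $N(j)=0$. Then*
$$5\langle s,F\rangle\le\frac1k\sum_j\psi_{N(j)}(s(j)).$$

*Proof.* We bound the terms of (3). The three reports contribute $\langle s,N\rangle$.

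For RT, let $M=[N\ge2]$ be the majority labeling. For any $c\in\mathcal C$, checking the four values of $N(j)$ gives
$$s(j)\big(c(j)-M(j)\big)\le\sum_i|x_i(j)-c(j)|-\big[N(j)\in\{1,2\}\big].$$
Average over $j$ and over the outcome of RT. By Theorem 3.1, the expected total distance to the three reports is at most $\frac87\sum_id(x_i,c^*)=\frac87\langle\mathbf 1,N\rangle$. Hence
$$\langle s,f_{\rm RT}\rangle\le\langle s,M\rangle+\tfrac87\langle\mathbf 1,N\rangle-L. \tag{9}$$

For the projection rule, consider the feasible solution with $p_{c^*}=1$ and all other variables zero. The derivative of $J$ from the minimizer toward this solution is nonnegative, so
$$\langle f,f-z\rangle\le\frac L{16}\,\mu(1-\mu)\le\frac L{64}.$$
Since $z=N-\mathbf 1$, it follows that
$$\langle s,f\rangle\le\frac L{32}+\frac1k\sum_j\Big(\big(s(j)+2N(j)-2\big)f(j)-2f(j)^2\Big). \tag{10}$$
Where $N(j)=0$ we have $f(j)=g(j)\ge0$, so the summand is nonpositive. Elsewhere it is at most $(s(j)+2N(j)-2)^2/8$.

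Add the three contributions, and recall that $L$ is the fraction of points with $N(j)\in\{1,2\}$. □

**Lemma B.2.** *For $v\in[0,1]$ and $s=1-2v$,*
$$E(v):=3(1-v)^2\psi_1(s)+3v(1-v)\psi_2(s)+v^2\psi_3(s)\le3.94 .$$

*Proof.* The five terms of $\psi_m$ contribute, in order,
$$3-6v,\qquad\frac{3+9v+v^2-8v^3+4v^4}8,\qquad\frac{24}7,\qquad3v-8v^2+4v^3,\qquad-\frac{93}{32}(1-v).$$
Thus
$$E(v)=\frac{873}{224}+\frac{33}{32}v-\frac{63}8v^2+3v^3+\frac12v^4 .$$
For $v\le\frac12$, the nonconstant part is at most $\frac{33}{32}v-\frac{25}4v^2\le\frac{1089}{25600}<0.0426$. For $v\ge\frac12$, it is at most $\frac{33}{32}v-\frac{35}8v^2<0$. Finally, $\frac{873}{224}<3.8974$. □

*Proof of Theorem 4.1.* Strategyproofness was shown in Sections 3 and 4.2.

**Independent sampling.** Apply Lemma B.1 with $s=\mathbf 1-2q$. The count $N(j)$ is binomial with parameters $3$ and $q(j)$, so $\mathbb E\,\psi_{N(j)}(s(j))=q(j)E(q(j))$. By (8) and Lemma B.2, the expected excess risk is at most $\frac{3.94}5r^*=0.788\,r^*$.

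**Equal weights.** For $n=3$ use RT, since $\frac87<1+\frac{0.788}3$. For $n\ge4$ use TS, and put $\lambda=1-\frac2n\ge\frac12$.

At a point with $q(j)=0$, we always have $N(j)=0$, and we set $s(j)=1/\lambda\le2$.

Now take a point that $\ell\ge1$ agents label with 1, and omit the argument $j$. Then $q=\ell/n$. Set $v=\frac{\ell-1}{n-1}$ and $s=1-2v$, so that
$$\frac{1-2q}\lambda=s-\frac{2v}{n-2}. \tag{11}$$
With $\varepsilon=\frac{v(1-v)}{n-2}$, the probabilities of $N=1,2,3$ under sampling without replacement are
$$3q\big((1-v)^2-\varepsilon\big),\qquad3q\big(v(1-v)+\varepsilon\big),\qquad q\,(v^2-\varepsilon).$$
Also $3\psi_1(s)-3\psi_2(s)+\psi_3(s)=\frac{(s-2)^2}8-2s\ge-2$. Therefore
$$\mathbb E\,\psi_N(s)\le q\,\big(E(v)+2\varepsilon\big)\le q\left(3.94+\frac{2v}{n-2}\right).$$
Lemma 4.2 and (3) give $5F\ge\frac23N$ pointwise, so $\mathbb E[5F]\ge2q$. Consequently
$$\mathbb E\,\psi_N(s)-\frac{2v}{n-2}\,\mathbb E[5F]\le3.94\,q .$$
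Sum over the points, using (11) and Lemma B.1. This gives
$$\frac5\lambda\,\mathbb E\langle\mathbf 1-2q,F\rangle\le3.94\,r^*,$$
and (8) completes the proof. ■

### B.3 Truthfulness for All Labelings (Section 4.3)

We use the following result of Hylland [8]. A proof is given by Dutta, Peters and Sen [5].

**Theorem B.3 (Hylland).** *Let a rule map all profiles of utility vectors over a finite set of at least three alternatives to lotteries. Suppose that it is SP in expectation, and that it surely selects any alternative that is every agent's unique favorite. Then there are fixed probabilities $\pi_1,\dots,\pi_n$, summing to 1, such that on profiles without ties the rule's lottery is that of selecting the favorite of agent $i$ with probability $\pi_i$.*

Here utilities may be normalized to lie in $[0,1]$.

*Proof of Proposition 4.4.* Take three blocks of $m$ points each, and let $c_l$ be the indicator of block $l$. A labeling with a fraction $y_l$ of ones in block $l$ has risk $\frac13(1+y_1+y_2+y_3-2y_l)$ under $c_l$. It therefore ranks lotteries as the utility vector $y$ does. The realizable types correspond to the unit vectors $e_l$.

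Suppose that a mechanism with both properties exists for every $m$. Represent $y\in[0,1]^3$ by labeling the first $\lfloor my_l\rfloor$ points of block $l$ with 1. Take the limit of the resulting lotteries along a fixed free ultrafilter on $m$. The limit rule is SP on $[0,1]^3$, and it is an $\alpha$-approximation on profiles of unit vectors.

The limit rule surely selects $c_l$ when all agents report $e_l$. By SP, this persists as the agents switch one at a time to types whose unique favorite is $c_l$. So Theorem B.3 applies.

Fix $i$ and a small $\varepsilon>0$. Give agent $i$ the type $(1-\varepsilon,1,0)$ and all other agents the type $(1,\varepsilon,0)$. The outcome is $(1-\pi_i,\pi_i,0)$. Let $P$ be the outcome after the others switch their reports to $e_1$. Switching them one at a time shows that their common true utility does not rise, so $P_1\le1-\pi_i+\varepsilon$.

Agent $i$ can now force $c_1$ by reporting $e_1$, so $(1-\varepsilon)P_1+P_2\ge1-\varepsilon$. Thus $P_2\ge(1-\varepsilon)(\pi_i-\varepsilon)$.

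An agent of type $e_2$ could make the same report as agent $i$. Letting $\varepsilon\to0$, we see that $c_2$ has probability at least $\pi_i$ when agent $i$ has type $e_2$ and all others have type $e_1$. On this profile the global risks of $c_1,c_2,c_3$ are proportional to $w_i,\,1-w_i,\,1$. Hence
$$\alpha-1\ge\pi_i\,\frac{1-2w_i}{w_i}.$$
Solving for $\pi_i$ and summing over $i$ gives $\alpha\ge1+\beta_{\mathbf w}$, a contradiction. ■

## References

[1] N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

[2] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[3] A. Carmel, D. Das, and T.-L. Nguyen. A scalable and unified framework to weighted rank aggregation. arXiv:2605.09653, 2026.

[4] D. Chakraborty, D. Das, and R. Krauthgamer. Clustering permutations: New techniques with streaming applications. In *ITCS*, 2023.

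[5] B. Dutta, H. Peters, and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28:163–179, 2007. Erratum, 30:701–702, 2008.

[6] B. Fain, A. Goel, K. Munagala, and S. Sakshuwong. Sequential deliberation for social choice. In *WINE*, 2017.

[7] A. Goel and D. T. Lee. Towards large-scale deliberative decision-making: Small groups and the importance of triads. In *ACM EC*, 2016.

[8] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, University of Oslo, 1980.

[9] R. Meir. Strategyproof facility location for three agents on a circle. arXiv:1902.08070, 2019.

[10] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *AAMAS*, pages 319–326, 2011.

[11] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

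[12] N. Nisan. Introduction to mechanism design (for computer scientists). In *Algorithmic Game Theory*, chapter 9. Cambridge University Press, 2007.

[13] M. Passare. How to compute $\sum 1/n^2$ by solving triangles. *American Mathematical Monthly*, 115(8):745–752, 2008.

[14] K. Rogowski and M. Dziubiński. Improved approximation ratio for strategyproof facility location on a cycle. In *IJCAI*, 2025.

[15] K. Rogowski and M. Dziubiński. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.

[16] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[17] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.
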